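# Exact Penalties for Monotone Generalized Bilevel Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mathematical programs constrained by a parametric variational inequality over a polyhedron with moving right-hand side. The mapping is assumed to be $C^k$ and monotone in the lower level variable on a neighborhood of the point of interest. Strong monotonicity, uniqueness of the lower level solution and strict complementarity are not assumed. We give a condition under which the projection residual to the power $1/k$ and the gap function to the power $1/(k+1)$ are uniform parametric error bounds, and hence exact penalties. For the projection residual the condition is also necessary, if exactness is required for all continuous objectives that are Lipschitz in the lower level variable and must survive small constant shifts of the data that preserve the given solution. For polynomial mappings of degree $d$ the condition with $k=d$ reduces to lower semicontinuity of the solution sets of finitely many equations. The resulting exponents do not depend on the dimensions and are best possible for odd $d$.

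**Key words:** generalized bilevel programming, monotone variational inequality, uniform parametric error bound, exact penalty, necessary optimality condition.

**AMS subject classification:** 90C33, 90C31, 49J53

## 1 Introduction

This paper concerns the *generalized bilevel programming problem*

$$\text{GBLP}\qquad \text{minimize } f(x,y)\quad\text{subject to } x\in X,\ y\in S(x).$$

Here $X\subset R^n$ and $S(x)$ is the solution set of $\mathrm{VI}(F(x,\cdot),U(x))$. As usual, $\mathrm{VI}(\Phi,Q)$ asks for $y\in Q$ with $\langle\Phi(y),z-y\rangle\ge0$ for all $z\in Q$. Unless stated otherwise,

$$U(x)=\{y\in R^m: By\le b(x)\},$$

where $B$ is a fixed matrix with rows $B_1,\dots,B_p$. We assume that $F$ and $b$ are continuous and that $U(x)\neq\emptyset$ for $x\in X$. If $F=\nabla_yg$ for a continuous function $g$ that is convex in $y$, then $S(x)$ is the set of minimizers of $g(x,\cdot)$ on $U(x)$. We call this the *classical case* and denote the minimum value by $V(x)$.

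For $(x,y)$ in the graph $\mathrm{Gr}\,U$, violation of the constraint $y\in S(x)$ is measured by the projection residual, the gap function, or the differentiable gap function of Fukushima [4]:

$$h(x,y)=y-\mathrm{proj}_{U(x)}(y-F(x,y)),\qquad G_0(x,y)=\sup_{z\in U(x)}\langle F(x,y),y-z\rangle,$$

$$G_\alpha(x,y)=\max_{z\in U(x)}\Big\{\langle F(x,y),y-z\rangle-\tfrac1{2\alpha}\|y-z\|^2\Big\},\qquad \alpha>0.$$

Ye, Zhu and Zhu [16] proved that a residual $r$ is an exact penalty for GBLP whenever $f$ is Lipschitz in $y$ and

$$d_S(x,y):=\mathrm{dist}(y,S(x))\le\delta\, r(x,y) \tag{1}$$

with $\delta$ independent of $x$. From this they obtained Kuhn–Tucker conditions. They verified (1) under strong or pseudo strong monotonicity and for linear lower level programs. This leaves open which merely monotone problems satisfy (1), and with which power of the residual.

Later work answers parts of this question. Conditions that give (1) without strong monotonicity include strong regularity and coherent orientation [12, 7], the conditions of Ye [15], and constant rank conditions [10]. These use derivatives of $F$ of order at most one. Zheng and Ng [17] relate Hölder stability of minimizers to growth conditions and to regularity of the subdifferential. For subanalytic data, Luo, Pang, Ralph and Wu [8] showed that some unspecified power of a residual is exact when $f$ is Lipschitz in both variables.

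For general polynomial data, the explicit exponents in [2, 6] decay at least exponentially with the dimension. Dimension-free exponents are known for a fixed affine variational inequality [13]. They are also known for a convex polynomial of degree $d$, where the exponent $1/((d-1)^m+1)$ of Li [5] was recently replaced by $1/d$ [18].

We answer the question for mappings that are $C^k$ and monotone in $y$ on a neighborhood of the point considered. To each relevant set of active constraints we attach an equation and a set of *flat directions*, computed from the derivatives of $F$ of order at most $k$ at that point. Condition $(C_k)$ requires that each flat direction point along solutions of the equation, and that these solutions persist when $x$ moves. The results are as follows.

- Under $(C_k)$, the functions $\|h\|^{1/k}$, $G_0^{1/(k+1)}$ and $G_\alpha^{1/(2k)}$ satisfy (1) locally and are exact penalties (Theorem 4.1). The sets $S(x)$ need not be singletons, and the active constraints may be dependent and degenerate.
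- Condition $(C_k)$ is necessary for $\|h\|^{1/k}$ to be exact for the objectives considered in [16], stably under small shifts of the data. Under linear independence and strict complementarity no shifts are needed (Theorem 4.2).
- For $C^\infty$ data, if some exponent in $(0,1]$ is stably valid for $\|h\|$, then there is a largest one, and it is the reciprocal of an odd integer (Corollary 4.1). For polynomial data of degree $d$ it is at least $1/d$ in all dimensions (Theorem 5.1).

The idea that convexity allows degeneracy to be measured along lines comes from McNeal [9] and Boas and Straube [1] in complex analysis. For $k=1$, an unconstrained gradient mapping and no parameter, our equivalence reduces to the convex case of the known equivalence between error bounds and the Morse–Bott property [11]. Our results do not contain those of [16] for nonsmooth or pseudomonotone mappings, or for general curved constraints.

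Section 2 relates exact penalties to error bounds, and Section 3 introduces $(C_k)$. Section 4 proves the main theorems. Section 5 treats polynomial data and global exactness, and Section 6 derives optimality conditions. Section 7 gives examples.

We use two standard facts; see [3]. A variational inequality with a continuous mapping on a nonempty compact convex set has a solution (Hartman–Stampacchia). Nonempty polyhedra with a fixed matrix depend Lipschitz continuously on the right-hand side in the Hausdorff distance (Hoffman). In particular $h$ is continuous and $\mathrm{Gr}\,S$ is closed in $X\times R^m$.

## 2 Error bounds and local exact penalty representation

Fix $(x^*,y^*)\in\mathrm{Gr}\,S$. A *residual* is a function $r:\mathrm{Gr}\,U\to[0,\infty]$ that vanishes exactly on $\mathrm{Gr}\,S$. An objective $f$ is *admissible* if, near $(x^*,y^*)$, it is continuous and is Lipschitz in $y$ uniformly in $x$.

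**Definition 2.1** A residual $r$ is a *uniform error bound* at $(x^*,y^*)$ if (1) holds for some $\delta>0$ and all $(x,y)\in\mathrm{Gr}\,U$ near $(x^*,y^*)$. It is an *exact penalty* at $(x^*,y^*)$ if, for every admissible $f$ for which $(x^*,y^*)$ solves GBLP locally, this point is a local minimizer of $f+\mu r$ on $\mathrm{Gr}\,U$ for all large $\mu$.

The first half of the next statement is Theorem 2.2 of [16].

**Proposition 2.1** *A uniform error bound at $(x^*,y^*)$ is an exact penalty there. The converse holds for residuals that are continuous at $(x^*,y^*)$.*

**Proof.** Choose $\rho>0$ so that, for $\|x-x^*\|,\|y-y^*\|\le2\rho$, the point $(x^*,y^*)$ is optimal and $f$ is Lipschitz in $y$ with constant $L>0$. Let $\mu\ge L\delta$ and let $(x,y)\in \mathrm{Gr}\,U$ be near $(x^*,y^*)$. If $d_S(x,y)\le\rho$, comparison with a nearest point of $S(x)$ gives

$$f(x,y)\ge f(x^*,y^*)-Ld_S(x,y)\ge f(x^*,y^*)-\mu r(x,y).$$

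Otherwise $r(x,y)\ge\rho/\delta$, and $f(x,y)+\mu r(x,y)\ge f(x^*,y^*)$ by continuity of $f$.

Conversely, suppose that $(x_\nu,y_\nu)\to(x^*,y^*)$ in $\mathrm{Gr}\,U$ and $d_S(x_\nu,y_\nu)>\nu r_\nu$, where $r_\nu=r(x_\nu,y_\nu)$. Then $0<r_\nu\to0$. Put $\tau_\nu=\frac12\min\{d_S(x_\nu,y_\nu),\sqrt{r_\nu}\}$, so that $\tau_\nu\to0$ and $\tau_\nu/r_\nu\to\infty$.

The closed ball of radius $\tau_\nu$ about $y_\nu$ misses $S(x)$ for all $x$ in some neighborhood of $x_\nu$. Let $\chi_\nu:X\to[0,1]$ be continuous, equal to $1$ at $x_\nu$, and zero outside that neighborhood. The function

$$f(x,y)=-\sup_\nu\ \chi_\nu(x)\max\{0,\tau_\nu-\|y-y_\nu\|\}$$

is admissible and vanishes on $\mathrm{Gr}\,S$. Since $f(x_\nu,y_\nu)\le-\tau_\nu$, no $\mu$ makes $(x^*,y^*)$ a local minimizer of $f+\mu r$. ■

## 3 Flat directions and face equations

Let $k\ge1$ be an integer. From now on we assume:

$(M_k)$ There is an open ball $\Omega$ centered at $y^*$ such that, for $x\in X$ near $x^*$, the mapping $F(x,\cdot)$ is monotone on $\Omega$, and the derivatives $D_y^jF$, $j\le k$, exist there and are continuous in $(x,y)$.

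Write $M=\nabla_yF(x^*,y^*)$, and let $I^*$ be the set of constraints active at $(x^*,y^*)$. For an index set $J$, put

$$L_J=\{u:B_Ju=0\},\qquad K_J=\mathrm{cone}\{B_i:i\in J\},\qquad Y_J(x)=\{y:B_Jy=b_J(x)\},$$

with $K_\emptyset=\{0\}$. Let $P_J$ be the orthogonal projection onto $L_J$, and let $X_J=\{x\in X:Y_J(x)\ne\emptyset\}$. The *face equation* for $J$ is $\mathrm{VI}(F(x,\cdot),Y_J(x))$. Its solution set is

$$S_J(x)=\{y\in Y_J(x):P_JF(x,y)=0\}.$$

The relevant index sets are those in

$$\mathcal J=\{J\subset I^*:-F(x^*,y^*)\in K_J\}.$$

If $J\in\mathcal J$, then $y^*\in S_J(x^*)$, and every set between $J$ and $I^*$ also belongs to $\mathcal J$.

**Definition 3.1** The set of *$k$-flat directions* for $J\in\mathcal J$ is

$$Z_J^k=\{u\in L_J:\ P_JMu=0,\ \ \langle D_y^jF(x^*,y^*)[u,\dots,u],u\rangle=0\ \text{ for } j=1,\dots,k\}.$$

A point $z\in S_J(x^*)$ is *$J$-persistent* if $\mathrm{dist}(z,S_J(x))\to0$ as $x\to x^*$ in $X_J$.

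**Definition 3.2** Condition $(C_k)$ holds at $(x^*,y^*)$ if, for every $J\in\mathcal J$ and every nonzero $u\in Z_J^k$, the point $y^*+su$ belongs to $S_J(x^*)$ and is $J$-persistent for all small $s>0$.

Each $Z_J^k$ is a closed symmetric cone. If $F(x^*,\cdot)$ is strongly monotone, then all $Z_J^1$ are $\{0\}$ and $(C_1)$ holds vacuously.

**Lemma 3.1** *Let $\Phi$ be monotone and $C^1$ on an open convex set containing $a$ and $z$.*

*(a) If $\langle\Phi(z)-\Phi(a),z-a\rangle=0$, then $\Phi$ is affine on $[a,z]$.*

*(b) If $a$ and $z$ solve $\mathrm{VI}(\Phi,Q)$ with $Q$ convex, then $\langle\Phi(a),z-a\rangle=\langle\Phi(z),z-a\rangle=0$, the mapping $\Phi$ is affine on $[a,z]$, and every point of $[a,z]$ is a solution.*

**Proof.** (a) Put $u=z-a$. The nondecreasing function $s\mapsto\langle\Phi(a+su),u\rangle$ is constant on $[0,1]$, so $\langle\nabla\Phi\, u,u\rangle=0$ on the segment. Since $\nabla\Phi+\nabla\Phi^\top$ is positive semidefinite, $\nabla\Phi\,u=-\nabla\Phi^\top u$ there.

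For any $w$ and small $\varepsilon$ of either sign, the function

$$s\mapsto\langle\Phi(a+su+\varepsilon w)-\Phi(a+su),u\rangle$$

is nondecreasing on $[0,1]$. Divide by $\varepsilon$ and let $\varepsilon\to0$ from each side. It follows that $\langle\nabla\Phi(a+su)w,u\rangle$ is both nondecreasing and nonincreasing. Thus $\nabla\Phi^\top u$, and hence $\nabla\Phi\,u$, is constant on the segment.

(b) We have $0\le\langle\Phi(a),z-a\rangle\le\langle\Phi(z),z-a\rangle\le0$, so (a) applies. For $a_\theta=(1-\theta)a+\theta z$ and $y\in Q$,

$$\langle\Phi(a_\theta),y-a_\theta\rangle=(1-\theta)\langle\Phi(a),y-a\rangle+\theta\langle\Phi(z),y-z\rangle\ge0.\qquad\blacksquare$$

The next lemma is standard.

**Lemma 3.2** *Let closed convex sets $Q_\nu$ converge to a closed convex set $Q$ in the Hausdorff distance. Let continuous mappings $\Phi_\nu$ converge locally uniformly on $\Omega$ to a monotone $C^1$ mapping $\Phi$. Then every isolated solution $z\in\Omega$ of $\mathrm{VI}(\Phi,Q)$ is a limit of solutions of $\mathrm{VI}(\Phi_\nu,Q_\nu)$.*

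**Proof.** Take a closed ball $D\subset\Omega$ about $z$. For large $\nu$, $\mathrm{VI}(\Phi_\nu,Q_\nu\cap D)$ has a solution $z_\nu$. Since $Q_\nu\cap D\to Q\cap D$, every cluster point of $(z_\nu)$ solves $\mathrm{VI}(\Phi,Q\cap D)$. The solution set of this problem is convex and has $z$ as an isolated point, so it is $\{z\}$. Thus $z_\nu\to z$. Once $z_\nu$ is interior to $D$, it solves $\mathrm{VI}(\Phi_\nu,Q_\nu)$. ■

**Lemma 3.3** *Assume $(C_k)$. There is an open ball $\Omega_0\subset\Omega$ about $y^*$ such that, for every $J\in\mathcal J$, the set $Z_J^k$ is a subspace,*

$$S_J(x^*)\cap\Omega_0=(y^*+Z_J^k)\cap\Omega_0,$$

*and every point of this set is $J$-persistent.*

**Proof.** The sets $S_J(x)\cap\Omega$ are convex by Lemma 3.1. Hence so is the set $A$ of $J$-persistent points in $\Omega$. If $z\in S_J(x^*)\cap\Omega$, then $P_JF(x^*,\cdot)$ vanishes on $[y^*,z]$, and differentiation gives $z-y^*\in Z_J^k$. Therefore

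$$A\subset S_J(x^*)\cap\Omega\subset y^*+Z_J^k.$$

If $Z_J^k=\{0\}$, Lemma 3.2 gives $y^*\in A$. Otherwise $(C_k)$ shows that the symmetric cone $Z_J^k$ is generated by the convex set $A-y^*$, so it is a subspace. Applying $(C_k)$ to a basis and its negatives shows that $A-y^*$ is a neighborhood of $0$ in $Z_J^k$. ■

Shrink $\Omega_0$ so that, for all $z\in\Omega_0$, the constraints outside $I^*$ are inactive at $(x^*,z)$, and $-F(x^*,z)\notin K_J$ whenever $J\subset I^*$ and $J\notin\mathcal J$.

The following lemma transfers persistence from equations to inequalities.

**Lemma 3.4** *Assume $(C_k)$. Let $E\subset I\subset\{1,\dots,p\}$, where $E=\emptyset$ or $E\in\mathcal J$, and put*

$$Q(x)=\{y:B_Ey=b_E(x),\ B_Iy\le b_I(x)\}.$$

*Let $x_\nu\to x^*$ in $X$ with $Q(x_\nu)\ne\emptyset$. Then every solution in $\Omega_0$ of $\mathrm{VI}(F(x^*,\cdot),Q(x^*))$ is a limit of solutions of $\mathrm{VI}(F(x_\nu,\cdot),Q(x_\nu))$.*

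**Proof.** Let $\Sigma$ be the convex set of solutions in $\Omega_0$, which we may assume nonempty. Let $T$ be the subspace parallel to its affine hull, and let $\Pi$ be the orthogonal projection onto $T$. The set of limits is closed, so it suffices to treat a dense set of $z\in\Sigma$. Discarding finitely many proper affine subspaces of $\mathrm{aff}\,\Sigma$, we may assume that

$$J\in\mathcal J,\ \ z\in y^*+Z_J^k\quad\Longrightarrow\quad T\subset Z_J^k. \tag{2}$$

The point $z$ solves $\mathrm{VI}(F(x^*,\cdot)+\Pi(\cdot-z),Q(x^*))$. If $z'\in\Omega_0$ is also a solution, monotonicity gives $\Pi(z'-z)=0$. Then $z'\in\Sigma$, so $z'-z\in T$ and $z'=z$. By Lemma 3.2 there are solutions $z_\nu\to z$ of

$$\mathrm{VI}(F(x_\nu,\cdot)+\Pi(\cdot-z),Q(x_\nu)).$$

It remains to show that $v_\nu:=\Pi(z_\nu-z)$ is zero for large $\nu$.

If not, pass to a subsequence on which $v_\nu/\|v_\nu\|\to v\in T$ and the set $J\subset I$ of constraints active at $(x_\nu,z_\nu)$ is constant. Then

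$$z_\nu\in Y_J(x_\nu),\qquad P_J(F(x_\nu,z_\nu)+v_\nu)=0.$$

In the limit $z\in S_J(x^*)$, and hence $J\subset I^*$. Moreover $J\in\mathcal J$. This follows from $J\supset E$ if $E\in\mathcal J$, and from $-F(x^*,z)\in K_J$ if $E=\emptyset$.

By Lemma 3.3 and (2), $v\in Z_J^k$. Fix $s>0$ with $z-sv\in\Omega_0$. Lemma 3.3 provides $w_\nu\in S_J(x_\nu)$ with $w_\nu\to z-sv$. Since $z_\nu-w_\nu\in L_J$,

$$0\le\langle F(x_\nu,z_\nu)-F(x_\nu,w_\nu),z_\nu-w_\nu\rangle=-\langle v_\nu,z_\nu-w_\nu\rangle.$$

Dividing by $\|v_\nu\|$ and passing to the limit gives $0\le-s$, a contradiction. ■

## 4 Error bounds without strong monotonicity

**Theorem 4.1** *Assume $(M_k)$ and $(C_k)$ at $(x^*,y^*)\in\mathrm{Gr}\,S$. Then*

$$\|h\|^{1/k},\qquad G_0^{1/(k+1)},\qquad G_\alpha^{1/(2k)},$$

*and in the classical case also $(g-V)^{1/(k+1)}$, are uniform error bounds and exact penalties at $(x^*,y^*)$.*

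**Proof.** Lemma 3.4 with $Q=U$ shows that $d_S(x,y)\to0$ as $(x,y)\to(x^*,y^*)$. Define

$$\Gamma(x,y)=\max\{\langle F(x,y),y-z\rangle: z\in U(x),\ \|z-y\|\le2d_S(x,y)\}.$$

We claim that for some $c>0$ and all $(x,y)\in\mathrm{Gr}\,U$ near $(x^*,y^*)$,

$$\Gamma(x,y)\ge c\,d_S(x,y)^{k+1}. \tag{3}$$

Suppose not. Then there are $(x_\nu,y_\nu)\to(x^*,y^*)$ in $\mathrm{Gr}\,U$ with

$$0<t_\nu:=d_S(x_\nu,y_\nu)\to0,\qquad \Gamma_\nu:=\Gamma(x_\nu,y_\nu)=o(t_\nu^{k+1}).$$

Write $y_\nu=a_\nu+t_\nu u_\nu$, where $a_\nu$ is a point of $S(x_\nu)$ nearest to $y_\nu$. We may assume that $u_\nu\to u$, with $\|u\|=1$. Put $F_\nu=F(x_\nu,\cdot)$ and $\sigma^\nu(y)=b(x_\nu)-By$. By monotonicity,

$$0\le\langle F_\nu(a_\nu),y_\nu-a_\nu\rangle\le\langle F_\nu(y_\nu),y_\nu-a_\nu\rangle\le\Gamma_\nu. \tag{4}$$

*Step 1: derivatives along $u$.* Let $\varphi_\nu(s)=\langle F_\nu(a_\nu+su_\nu)-F_\nu(a_\nu),u_\nu\rangle$. This function is nondecreasing, so (4) gives $\varphi_\nu=o(t_\nu^k)$ uniformly on $[0,t_\nu]$. By Taylor's formula and $(M_k)$,

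$$\sum_{j=1}^k\frac{\varphi_\nu^{(j)}(0)}{j!}\,t_\nu^j\theta^j=o(t_\nu^k)\qquad\text{uniformly for }\theta\in[0,1].$$

All norms on the polynomials of degree at most $k$ are equivalent. Hence each coefficient is $o(t_\nu^k)$, and $\varphi_\nu^{(j)}(0)\to0$. Therefore

$$\langle D_y^jF(x^*,y^*)[u,\dots,u],u\rangle=0,\qquad j=1,\dots,k. \tag{5}$$

*Step 2: the constraints at scale $t_\nu$.* Choose $\pi^\nu\ge0$ with $-F_\nu(a_\nu)=B^\top\pi^\nu$ and $\langle\pi^\nu,\sigma^\nu(a_\nu)\rangle=0$. Pass to a subsequence on which all ratios $\pi_i^\nu/t_\nu$ and $\sigma^\nu_i(a_\nu)/t_\nu$ converge in $[0,\infty]$. Define

$$E=\{i:\lim\pi_i^\nu/t_\nu>0\},\qquad I=\{i:\lim\sigma_i^\nu(a_\nu)/t_\nu=0\},$$

$$C=\{w:B_Ew=0,\ B_Iw\le0\}.$$

Then $E\subset I\subset I^*$. The multipliers outside $E$ tend to zero and $K_E$ is closed, so $E\in\mathcal J$.

Feasibility of $y_\nu$ gives $B_Iu\le0$. By (4),

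$$\langle\pi^\nu,\sigma^\nu(y_\nu)\rangle=\langle F_\nu(a_\nu),y_\nu-a_\nu\rangle=o(t_\nu^2).$$

Hence $\sigma_i^\nu(y_\nu)=o(t_\nu)$ for $i\in E$, which gives $B_Eu=0$. Thus $u\in C$.

Let $w\in C$. For a fixed small $\varepsilon>0$ and all large $\nu$, the point $a_\nu+\varepsilon t_\nu w$ lies in $U(x_\nu)$ and within $2t_\nu$ of $y_\nu$. The definition of $\Gamma$ and (4) give

$$\langle F_\nu(y_\nu),w\rangle\ge-\Gamma_\nu/(\varepsilon t_\nu)=-o(t_\nu).$$

Also $\langle F_\nu(a_\nu),w\rangle=-\sum_{i\notin E}\pi_i^\nu\langle B_i,w\rangle=o(t_\nu)$. Subtracting and dividing by $t_\nu$ yields $\langle Mu,w\rangle\ge0$. Since $\langle Mu,u\rangle=0$ by (5),

$$-Mu\in N_C(u), \tag{6}$$

where $N_C$ denotes the normal cone.

*Step 3: solutions of an auxiliary problem.* Put $J=\{i\in I:\langle B_i,u\rangle=0\}$. Then $E\subset J\subset I^*$, so $J\in\mathcal J$. By (5) and (6), $u\in Z_J^k$. By $(C_k)$ we can fix $s>0$ with $z:=y^*+su\in S_J(x^*)\cap\Omega_0$. Lemma 3.1 gives

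$$F(x^*,z)=F(x^*,y^*)+sMu.$$

Let $Q(x)$ be the polyhedron of Lemma 3.4 for these $E$ and $I$, so that $Q(x^*)=y^*+C$. Since $E\in\mathcal J$, the vector $F(x^*,y^*)$ is orthogonal to $C$. Together with (6), this shows that $z$ solves $\mathrm{VI}(F(x^*,\cdot),Q(x^*))$.

For large $\nu$ the constraints in $E$ are active at $a_\nu$ and those outside $I$ are inactive. Hence $a_\nu$ solves $\mathrm{VI}(F_\nu,Q(x_\nu))$. By Lemma 3.4, this problem also has solutions $z_\nu\to z$.

*Step 4: return to $S(x_\nu)$.* Fix a large $\nu$. There is a multiplier $\pi'$ with

$$-F_\nu(z_\nu)=B^\top\pi',\qquad \langle\pi',\sigma^\nu(z_\nu)\rangle=0,\qquad \pi_i'\ge0\ \ (i\notin E).$$

Put $a^\varepsilon=(1-\varepsilon)a_\nu+\varepsilon z_\nu$ and $\pi^\varepsilon=(1-\varepsilon)\pi^\nu+\varepsilon\pi'$. For small $\varepsilon>0$ we have $a^\varepsilon\in U(x_\nu)$, because the constraints outside $I$ are inactive at $a_\nu$. We also have $\pi^\varepsilon\ge0$, because $\pi^\nu_i>0$ on $E$.

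By Lemma 3.1(b), $-F_\nu(a^\varepsilon)=B^\top\pi^\varepsilon$ and

$$\langle\pi^\nu,\sigma^\nu(z_\nu)\rangle=\langle F_\nu(a_\nu),z_\nu-a_\nu\rangle=0,\qquad \langle\pi',\sigma^\nu(a_\nu)\rangle=\langle F_\nu(z_\nu),a_\nu-z_\nu\rangle=0.$$

Thus $\langle\pi^\varepsilon,\sigma^\nu(a^\varepsilon)\rangle=0$, and $a^\varepsilon\in S(x_\nu)$. Since $a_\nu$ is a nearest point to $y_\nu$, it follows that $\langle u_\nu,z_\nu-a_\nu\rangle\le0$. Letting $\nu\to\infty$ gives $s\le0$. This contradiction proves (3).

*Step 5: the residuals.* Since $G_0\ge\Gamma$, the assertion for $G_0$ follows. Put $R(x,y)=\mathrm{dist}(-F(x,y),N_{U(x)}(y))$. Then $\Gamma\le2d_SR$, so near $(x^*,y^*)$

$$d_S(x,y)^k\le(2/c)\,R(x,y). \tag{7}$$

Let $h=h(x,y)$ and $y'=y-h$. Then $y'$ is near $y^*$ and $h-F(x,y)\in N_{U(x)}(y')$. Hence $R(x,y')\le(1+\ell)\|h\|$, where $\ell$ is a local Lipschitz constant of $F$ in $y$. By (7),

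$$d_S(x,y)\le\|h\|+d_S(x,y')=O(\|h\|^{1/k}).$$

The same normal cone inclusion gives $\langle F(x,y),h\rangle\ge\|h\|^2$. Taking $z=y-\theta h$ with $\theta=\min\{1,\alpha\}$ gives $G_\alpha\ge\frac\theta2\|h\|^2$, which proves the assertion for $G_\alpha$.

In the classical case let $t=d_S(x,y)>0$ and $\epsilon=g(x,y)-V(x)$. Ekeland's principle gives $y''\in U(x)$ with $\|y''-y\|\le t/2$ that minimizes $g(x,\cdot)+(2\epsilon/t)\|\cdot-y''\|$ on $U(x)$. Then $R(x,y'')\le2\epsilon/t$ and $d_S(x,y'')\ge t/2$. So (7) gives $t^{k+1}=O(\epsilon)$.

Exactness follows in each case from Proposition 2.1. ■

**Remark 4.1** Strongly active convex constraints can be added. Suppose that $U(x)$ is also subject to $\psi(x,y)\le0$, where $\psi(x^*,y^*)=0$. Assume that $\psi$ is convex in $y$, and that $\psi$ and its $y$-derivatives up to order $k+1$ are continuous. Assume also that the gradients of all active constraints are independent and that the multiplier $\lambda^*$ of $\psi$ is positive. The lifted mapping

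$$(y,\lambda)\mapsto(F+\nabla_y\psi^\top\lambda,\,-\psi),$$

with the constraints $By\le b(x)$, satisfies $(M_k)$ at $(x^*,y^*,\lambda^*)$. If it satisfies $(C_k)$, then $\|h\|^{1/k}$ is a uniform error bound for the original problem.

Indeed, the multiplier $\lambda'$ of $\psi$ in the projection defining $y'=y-h$ tends to $\lambda^*$. Hence $\psi(x,y')=0$, and the lifted residual satisfies $R(x,y',\lambda')=O(\|h\|)$. Now apply (7), noting that the $y$-component of a lifted solution with $\lambda>0$ lies in $S(x)$.

We turn to the converse.

**Definition 4.1** A *shift* replaces $(b,F)$ by $(b+e,F+q)$, where $e\ge0$ and $q$ are constant vectors such that $y^*$ remains a lower level solution at $x^*$. A property holds *stably* if it holds for every sufficiently small shift, including the zero shift. Constants and neighborhoods may depend on the shift.

**Lemma 4.1** *Let $\gamma>0$, and let $\|h\|^{1/\gamma}$ be stably a uniform error bound at $(x^*,y^*)$. Then for every $J\in\mathcal J$ there is $\kappa>0$ such that*

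$$\mathrm{dist}(y,S_J(x))^\gamma\le\kappa\|P_JF(x,y)\| \tag{8}$$

*for $x\in X_J$ near $x^*$ and $y\in Y_J(x)$ near $y^*$. In particular, all points of $S_J(x^*)$ near $y^*$ are $J$-persistent.*

**Proof.** For small $\varepsilon>0$ take $e_i=0$ on $J$, $e_i=\varepsilon$ off $J$, and $q=-\varepsilon\sum_{i\in J}B_i$. This is a shift. Denote the shifted objects by $U'$, $S'$, $h'$. Near $(x^*,y^*)$ the constraints outside $J$ are inactive. Write

$$F(x,y)+q=P_JF(x,y)-v(x,y),\qquad v(x,y)\in L_J^\perp.$$

At $(x^*,y^*)$, and therefore nearby, $v$ lies in the relative interior of $K_J$.

Let $x\in X_J$ and $y$ be near $x^*$ and $y^*$. If $y\in Y_J(x)$, then $y-P_JF(x,y)$ lies in $U'(x)$ and $v$ is normal to $U'(x)$ there. Hence $h'(x,y)=P_JF(x,y)$.

Next suppose that $y\in S'(x)$. Then $-(F+q)\in K_J$, so $P_JF(x,y)=0$. Write $v=\sum_{i\in J}\pi_iB_i$ with all $\pi_i>0$. The projection $y^\circ$ of $y$ onto $Y_J(x)$ lies in $U'(x)$, so

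$$0\ge\langle v,y^\circ-y\rangle=\sum_{i\in J}\pi_i\big(b_i(x)-\langle B_i,y\rangle\big).$$

Thus $y\in Y_J(x)$, and $y\in S_J(x)$. The shifted error bound now gives (8).

For the last assertion, project a point of $S_J(x^*)$ onto $Y_J(x)$, apply (8), and let $x\to x^*$. ■

**Lemma 4.2** *Let $k\le\gamma<k+1$. Let $\Phi$ be monotone and $C^k$ on a ball about $0$, and $C^{k+1}$ if $\gamma>k$. Let $A$ be its zero set in the ball. Suppose that $0\in A$ and $\mathrm{dist}(z,A)^\gamma\le\kappa\|\Phi(z)\|$ near $0$. Then*

$$Z=\{u:\nabla\Phi(0)u=0,\ \langle D^j\Phi(0)[u,\dots,u],u\rangle=0\text{ for }j=1,\dots,k\}$$

*is a subspace, and $A$ contains a neighborhood of $0$ in $Z$.*

**Proof.** The set $A$ is convex and contained in the closed symmetric cone $Z$. It suffices to show that $Z$ lies in the tangent cone to $A$ at $0$. That cone then equals $Z$ and is a subspace, so $0$ is in the relative interior of $A$.

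Suppose instead that $u\in Z$ and $\langle\xi,u\rangle>0$ for some unit vector $\xi\in N_A(0)$. Let $\hat\Phi$ be the Taylor polynomial of $\Phi$ of degree $k$, so that $\Phi(z)-\hat\Phi(z)=o(\|z\|^\gamma)$. Choose $s_\nu>0$ with $\nu s_\nu\to0$ and

$$\|\Phi(z)-\hat\Phi(z)\|\le s_\nu^\gamma/\nu^2\qquad\text{for }\|z\|\le\nu s_\nu. \tag{9}$$

Put $\lambda_\nu=s_\nu^{\gamma-1}/\nu$. Let $z_\nu$ solve the variational inequality for $\Phi(z)+\lambda_\nu(z-s_\nu\xi)$ on the closed ball of radius $2s_\nu$. Testing with $0$ gives $\|z_\nu\|^2\le s_\nu\langle\xi,z_\nu\rangle$. Hence $z_\nu$ is interior to the ball, and

$$\Phi(z_\nu)=\lambda_\nu(s_\nu\xi-z_\nu),\qquad\|\Phi(z_\nu)\|\le s_\nu^\gamma/\nu.$$

The error bound gives $\langle\xi,z_\nu\rangle\le\mathrm{dist}(z_\nu,A)=o(s_\nu)$. Therefore $\|z_\nu\|=o(s_\nu)$.

Define a linear mapping $T_\nu$ on $R^2$ and a polynomial mapping $\Psi^\nu:R^2\to R^2$ of degree at most $k$ by

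$$T_\nu(\theta_1,\theta_2)=\theta_1z_\nu+\theta_2s_\nu u,\qquad \Psi^\nu=\frac{T_\nu^\top\circ\hat\Phi\circ T_\nu}{\lambda_\nu s_\nu^2}.$$

Replacing $\hat\Phi$ by $\Phi$ gives a monotone mapping. By (9), it differs from $\Psi^\nu$ by $O(1/\nu)$ on each bounded set. In particular,

$$\Psi^\nu(1,0)\to(0,\langle\xi,u\rangle).$$

Thus, in any norm on polynomial mappings of degree at most $k$, the numbers $\|\Psi^\nu\|$ are bounded away from zero. A subsequence of $\Psi^\nu/\|\Psi^\nu\|$ converges to a nonzero polynomial mapping $\Psi=(\Psi_1,\Psi_2)$ that is monotone on all of $R^2$. Since $u\in Z$, it satisfies

$$\Psi(0)=0,\qquad\partial_2\Psi(0)=0,\qquad\Psi_2(0,\cdot)\equiv0,\qquad\Psi_1(1,0)=0.$$

By Lemma 3.1(a), $\Psi$ is affine on the second axis, hence zero there. Monotonicity gives $\langle\Psi(\theta),\theta-(0,t)\rangle\ge0$ for all real $t$, so $\Psi_2\equiv0$. The nondecreasing polynomial $\Psi_1(\cdot,0)$ vanishes at $0$ and $1$, hence identically. So $\Psi$ vanishes on the first axis as well, and the same argument gives $\Psi_1\equiv0$. This contradicts $\Psi\ne0$. ■

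**Theorem 4.2** *Assume $(M_k)$ at $(x^*,y^*)\in\mathrm{Gr}\,S$. The following are equivalent:*

1. *Condition $(C_k)$ holds.*
2. *$\|h\|^{1/k}$ is stably a uniform error bound at $(x^*,y^*)$.*
3. *$\|h\|^{1/k}$ is stably an exact penalty at $(x^*,y^*)$.*

*If the vectors $B_i$, $i\in I^*$, are linearly independent and their multipliers are positive, the word "stably" can be omitted.*

**Proof.** Statements 2 and 3 are equivalent by Proposition 2.1.

Assume 1, and let $J$ belong to the index family of a shifted problem. Then $J\subset I^*$, $e_J=0$ and $-F(x^*,y^*)-q\in K_J$. There are finitely many cones $K_J$, all closed. For small $q$ this forces $J\in\mathcal J$, and hence $P_Jq=0$. The shift therefore changes neither $S_J$ nor $Z_J^k$. So $(C_k)$ holds for the shifted problem, and Theorem 4.1 gives 2.

Assume 2, and let $J\in\mathcal J$. By (8), Lemma 4.2 applies with $\gamma=k$ to $\Phi(z)=P_JF(x^*,y^*+z)$ on $L_J$. Thus $y^*+su\in S_J(x^*)$ for $u\in Z_J^k$ and small $s$. These points are $J$-persistent by Lemma 4.1, which proves 1.

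Under the last hypothesis, $\mathcal J=\{I^*\}$ and $-F(x^*,y^*)$ lies in the relative interior of $K_{I^*}$. The proof of Lemma 4.1 then works with the zero shift. ■

**Corollary 4.1** *Assume $(M_k)$ for all $k$. If $\|h\|^{1/\gamma}$ is stably an exact penalty at $(x^*,y^*)$ for some real $\gamma\ge1$, then there is a least such $\gamma$. It is the least $k$ for which $(C_k)$ holds, and it is odd.*

**Proof.** Proposition 2.1 and Lemmas 4.1 and 4.2 give $(C_k)$ for $k=\lfloor\gamma\rfloor$. The first two assertions then follow from Theorem 4.2.

If $k$ is even and $u\in Z_J^{k-1}$, then

$$\langle F(x^*,y^*+su)-F(x^*,y^*),u\rangle=as^k+o(s^k).$$

This function of $s$ is nondecreasing, so $a=0$. Hence $Z_J^k=Z_J^{k-1}$, and $(C_k)$ implies $(C_{k-1})$. ■

## 5 Polynomial data and global exact penalty representation

For polynomial mappings only the persistence part of the condition remains.

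**Theorem 5.1** *Let $d\ge1$. Assume $(M_d)$ at $(x^*,y^*)\in\mathrm{Gr}\,S$, and let $F(x^*,\cdot)$ be a polynomial mapping of degree at most $d$. The following are equivalent:*

1. *For every $J\in\mathcal J$, all points of $S_J(x^*)$ near $y^*$ are $J$-persistent.*
2. *Condition $(C_d)$ holds.*
3. *Some positive power of $\|h\|$ is stably an exact penalty at $(x^*,y^*)$.*

*In that case $\|h\|^{1/d}$ and $G_0^{1/(d+1)}$ are uniform error bounds and exact penalties at $(x^*,y^*)$.*

**Proof.** Let $u\in Z_J^d$. The polynomial $s\mapsto\langle F(x^*,y^*+su)-F(x^*,y^*),u\rangle$ vanishes identically. Lemma 3.1(a) gives $F(x^*,y^*+su)=F(x^*,y^*)+sMu$ for small $s$, and hence for all $s$. Therefore

$$y^*+Z_J^d\subset S_J(x^*). \tag{10}$$

So 1 implies 2. Theorem 4.2 shows that 2 implies 3. Proposition 2.1 and Lemma 4.1 show that 3 implies 1. The last assertion is Theorem 4.1. ■

**Corollary 5.1** *Under the hypotheses of Theorem 5.1, condition $(C_d)$ holds in each of the following cases:*

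*(a) $F(x^*,\cdot)$ is strictly monotone on $\Omega$.*

*(b) $F$ and $b$ do not depend on $x$.*

*(c) $F=\nabla_yg$, where $g$ is a convex polynomial on $R^{n+m}$ of degree at most $d+1$.*

**Proof.** In case (a), $S_J(x^*)\cap\Omega=\{y^*\}$, so (10) gives $Z_J^d=\{0\}$. In case (b), persistence is automatic.

In case (c), $S_J(x^*)$ is convex. By (10) and the inclusion shown in the proof of Lemma 3.3, it equals $y^*+T$, where $T=Z_J^d$. Thus $T$ is a subspace, and $g(x^*,\cdot)$ is constant on $y^*+T$. A finite convex function that is constant on one line is constant on every parallel line [14, Corollary 8.6.1]. Hence every $g(x,\cdot)$ is invariant under translation by $T$. It follows that $S_J(x)+T=S_J(x)$ and $\Pi F\equiv0$, where $\Pi$ is the orthogonal projection onto $T$.

As in Lemma 3.4, $y^*$ is the only solution of $\mathrm{VI}(F(x^*,\cdot)+\Pi(\cdot-y^*),Y_J(x^*))$. For $x_\nu\to x^*$ in $X_J$, Lemma 3.2 gives $z_\nu\in Y_J(x_\nu)$ with $z_\nu\to y^*$ and

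$$P_JF(x_\nu,z_\nu)+\Pi(z_\nu-y^*)=0.$$

Applying $\Pi$ shows that the second term vanishes. Thus $z_\nu+T\subset S_J(x_\nu)$, which proves persistence. ■

In case (c), for a polynomial $g$ of degree $D\ge2$ and any continuous $b$, the function $(g-V)^{1/D}$ is a uniform error bound at every point of $\mathrm{Gr}\,S$. For $D=1$ the corresponding bound is Proposition 4.6 of [16].

**Theorem 5.2** *Let $\mathrm{Gr}\,U$ be compact, and let $(M_k)$ and $(C_k)$ hold at every point of $\mathrm{Gr}\,S$. Then each residual $r$ of Theorem 4.1 satisfies (1) on all of $\mathrm{Gr}\,U$ for some $\delta$. If $f$ is continuous and Lipschitz in $y$ with constant $L$, and $\mu>L\delta$, then the global solutions of GBLP are exactly the minimizers of $f+\mu r$ on $\mathrm{Gr}\,U$.*

**Proof.** Cover the compact set $\mathrm{Gr}\,S$ by finitely many open sets on which Theorem 4.1 applies. On the rest of $\mathrm{Gr}\,U$ the continuous function $r$ is bounded away from zero. The function $d_S$ is bounded, because every $S(x)$ is nonempty. This gives (1).

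As in [16, Theorem 3.2], a point $a\in S(x)$ nearest to $y$ satisfies

$$f(x,y)+\mu r(x,y)\ge f(x,a)+(\mu-L\delta)r(x,y),$$

and the assertion follows. ■

## 6 Necessary conditions for optimality

Exactness of order $k$ allows optimality to be tested on arcs that are feasible only to order $k$.

**Theorem 6.1** *Let $(x^*,y^*)$ be a local solution of GBLP at which $(M_k)$ and $(C_k)$ hold, and let $f$ be $C^1$. Let $(x(s),y(s))$, $s\ge0$, be an arc in $\mathrm{Gr}\,U$ that starts at $(x^*,y^*)$ with right derivative $(\xi,u)$. If $\|h(x(s),y(s))\|=o(s^k)$, then*

$$\langle\nabla_xf(x^*,y^*),\xi\rangle+\langle\nabla_yf(x^*,y^*),u\rangle\ge0.$$

**Proof.** By Theorem 4.1,

$$f(x(s),y(s))-f(x^*,y^*)\ge-\mu\|h(x(s),y(s))\|^{1/k}=o(s).\qquad\blacksquare$$

For $k=1$ this gives Kuhn–Tucker conditions in the piecewise form of [7], without uniqueness of the lower level solution or of its multiplier.

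**Corollary 6.1** *In Theorem 6.1 let $k=1$, let $F$ be $C^1$, let $b$ be affine and let $x^*\in\mathrm{int}\,X$. Let $\pi^*$ be any lower level multiplier at $(x^*,y^*)$, and let $\{i:\pi_i^*>0\}\subset J\subset I^*$. Then there are $w\in R^m$ and numbers $\eta_i$, $i\in I^*$, such that, with all derivatives taken at $(x^*,y^*)$,*

$$0=\nabla_xf+\nabla_xF^\top w-\sum_{i\in I^*}\eta_i\nabla b_i,\qquad 0=\nabla_yf+\nabla_yF^\top w+\sum_{i\in I^*}\eta_iB_i,$$

$$\eta_i\ge0\quad(i\in I^*\setminus J),\qquad \langle B_i,w\rangle\ge0,\quad \pi_i^*\langle B_i,w\rangle=0\quad(i\in J).$$

**Proof.** Consider the polyhedral cone of all $(\xi,u,\zeta)$ satisfying the following:

- $\nabla_xF\,\xi+\nabla_yF\,u+B_J^\top\zeta=0$;
- $\langle B_i,u\rangle\le\langle\nabla b_i,\xi\rangle$ for $i\in I^*$, with equality for $i\in J$;
- $\zeta_i\ge0$ for $i\in J$ with $\pi_i^*=0$.

For small $s>0$, the point $(x^*+s\xi,y^*+su)$ lies in $\mathrm{Gr}\,U$ with $J$ active, and $\pi_J^*+s\zeta\ge0$. At this point $\|h\|\le\|F+B_J^\top(\pi_J^*+s\zeta)\|=o(s)$. By Theorem 6.1, the derivative of $f$ is nonnegative on the cone. Farkas' lemma gives the multipliers. ■

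## 7 Examples

The first example is covered by none of the sufficient conditions in Section 4 of [16].

**Example 7.1** Let $X=[-\frac12,\frac12]$, $U(x)=R^2_+$, $a(x)=(1,-1-x)$ and $F(x,y)=\langle a(x),y\rangle^3a(x)$. The solution set $S(x)$ is a ray that turns with $x$. At $(x^*,y^*)=(0,0)$ the Jacobian vanishes and strict complementarity fails.

Here $Z_J^3=\{u\in L_J:u_1=u_2\}$, which is $\{0\}$ unless $J=\emptyset$. The line $S_\emptyset(x)=a(x)^\perp$ moves continuously. Thus $(C_3)$ holds, and $\|h\|^{1/3}$ is an exact penalty.

Next we show that the exponents cannot be increased.

**Example 7.2** Let $k$ be odd, $U=[0,1]$, $g(y)=y^{k+1}/(k+1)$, $F(y)=y^k$ and $f(y)=-y$. Then $S=\{0\}$ and $(C_k)$ holds. Near $0$,

$$\|h\|=y^k,\qquad G_0=y^{k+1},\qquad g-V=\frac{y^{k+1}}{k+1},\qquad G_\alpha\le\frac\alpha2y^{2k}.$$

For each residual in Theorem 4.1, any larger exponent gives a penalty of size $o(y)$, which is not exact.

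Continuity of $S$ cannot replace the condition on the face equations, even when $F$ is affine in $y$.

**Example 7.3** Let $X=[0,1]$, $U=R_+^2$ and $F=\nabla_yg$, where

$$g(x,y)=\tfrac12(y_1+y_2-x)^2+\tfrac12e^{-1/x}(y_1-y_2)^2$$

and $e^{-1/x}$ is read as $0$ at $x=0$. Then $S(x)=\{(x/2,x/2)\}$ for all $x\in X$. At $y=(x,0)$ we have $d_S=x/\sqrt2$ and $\|h\|\le\sqrt2\,xe^{-1/x}$. So no power of $\|h\|$ is a uniform error bound at the origin. Accordingly $(C_k)$ fails for every $k$, since $S_\emptyset(0)$ is a line while $S_\emptyset(x)$ is a point for $x>0$.

The last example uses the familiar device of a chain of powers. It shows that dimension-free exponents fail if $F$ is monotone only on $U$, or if arbitrary convex constraints are allowed. In both parts the data do not depend on $x$.

**Example 7.4** (a) Let $d,l\ge2$, $m=2l-1$, $y=(z,\lambda)\in U=[0,1]^l\times[0,1]^{l-1}$, and

$$\mathcal L(z,\lambda)=\frac{z_l^{d+1}}{d+1}+\sum_{j<l}\lambda_j(z_j^d-z_{j+1}),\qquad F=(\nabla_z\mathcal L,-\nabla_\lambda\mathcal L).$$

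The mapping $F$ has degree $d$ and is monotone on $U$. The solutions are the saddle points of $\mathcal L$. Only $z=0$ minimizes $\max_\lambda\mathcal L(z,\lambda)$, and $\nabla_z\mathcal L(0,\lambda)\ge0$ then forces $\lambda=0$. So $S=\{0\}$.

At $z_j=s^{d^{j-1}}$, $\lambda=0$, we have $d_S\ge s$ and $\|h\|\le s^{d^l}$. No exponent above $d^{-(m+1)/2}$ is valid for $\|h\|$.

(b) Let $U=\{y\in[0,1]^m:y_j^2\le y_{j+1}\text{ for }j<m\}$ and $F(y)=(0,\dots,0,y_m)$. This mapping is linear and monotone on $R^m$, and $S=\{0\}$. At $y_j=s^{2^{j-1}}$ we have $d_S\ge s$ and $\|h\|\le s^{2^{m-1}}$. No exponent above $2^{1-m}$ is valid for $\|h\|$.
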